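# A Short Proof that Temporal PageRank Converges to Static PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal PageRank, introduced by Rozenshtein and Gionis, ranks the nodes of a network whose edges arrive one at a time. Their main theorem concerns edges drawn independently from a fixed finite weighted graph, and walks that take the first available edge (the case β = 1). It states that the expected scores, divided by the number of edges seen, converge to the static PageRank of the graph, personalized by weighted out-degree. The original proof is a long calculation with nested sums and error terms.

In this paper we prove the theorem by following a single walker. Each edge of the stream starts a walker, and the scores are the sum of the walkers' contributions. Once waiting times are ignored, each walker performs the static random walk, so its expected total contribution is the PageRank vector. No error estimate is needed. In the same setting, the argument also yields an explicit convergence rate and almost-sure convergence.

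**Keywords:** PageRank · Temporal networks · Random walks · Graph streams

## 1 Introduction

PageRank [7] measures the importance of a node by how often a random walk visits it. The walk runs on a fixed graph, so the order in which interactions take place plays no role. Temporal PageRank [8] takes this order into account by letting walks move only along edges as they arrive. Rozenshtein and Gionis justify the name with a consistency theorem [8, Proposition 2]: if the edges are sampled independently from a fixed distribution, and walks take the first available edge, then temporal PageRank converges in expectation to static PageRank.

Their proof works node by node. It expresses the mass waiting at a node in terms of earlier score increments, rearranges the resulting sums, bounds the increments uniformly in time, and shows that three error terms vanish. Most of this work goes into controlling how long mass waits.

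Our goal is to show that waiting need not be controlled at all. Consider, for example, the stream $(a,b),(c,a),(b,c),(a,b)$. Each edge starts a walker, which crosses that edge and afterwards takes every edge that leaves its current node.

| | edge $(a,b)$ | edge $(c,a)$ | edge $(b,c)$ | edge $(a,b)$ | route so far |
|---|---|---|---|---|---|
| walker 1 | $a\to b$ | waits | $b\to c$ | waits | $a,b,c$ |
| walker 2 | | $c\to a$ | waits | $a\to b$ | $c,a,b$ |
| walker 3 | | | $b\to c$ | waits | $b,c$ |
| walker 4 | | | | $a\to b$ | $a,b$ |

With damping factor $\alpha$, a walker adds $1-\alpha$, $(1-\alpha)\alpha$, $(1-\alpha)\alpha^2,\dots$ to the scores of the successive nodes on its route. Waiting postpones these contributions but does not change their size. When the edges are sampled independently, each route is a random walk on the static graph. Different routes are dependent, but this has no effect on the expectation of a sum.

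Section 2 fixes the setting, and Section 3 contains the whole proof, which uses no result of [8]. Section 4 draws further consequences from the same argument and is not needed for the theorem.

## 2 Models

### 2.1 Static PageRank

Let $G_s=(V,E_s,w)$ be a finite directed graph with nonnegative edge weights that sum to 1, and put $w(u,v)=0$ for $(u,v)\notin E_s$. The weighted out-degrees and the transition matrix are

$$h(u)=\sum_{v\in V}w(u,v),\qquad P(u,v)=\frac{w(u,v)}{h(u)}.$$

If $u$ is *dangling*, that is, $h(u)=0$, we let its row of $P$ be zero. Vectors are row vectors, inequalities between them are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

Fix $\alpha\in(0,1)$. The static PageRank with personalization vector $h$ is

$$\pi=\sum_{k\ge0}(1-\alpha)\alpha^k\,hP^k, \tag{1}$$

the unique solution of $\pi=(1-\alpha)h+\alpha\pi P$. This equation is also how the limit is identified in [8].

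### 2.2 Temporal PageRank

A temporal network is a sequence of edges $e_1,e_2,\dots$, where $e_t$ arrives at time $t$. As in the original proof, its temporal PageRank is the score vector $r$ maintained by the streaming algorithm of [8], and the transition parameter is $\beta=1$. The algorithm also maintains a vector $s$ of *active mass*.

> **Algorithm 1** ([8], case $\beta=1$). Start with $r=s=0$. When the edge $(u,v)$ arrives:
>
> 1. Add $1-\alpha$ to $r(u)$ and to $s(u)$.
> 2. Let $m=s(u)$ and set $s(u)=0$. Add $\alpha m$ to $r(v)$ and to $s(v)$.

We write $r_T$ for the vector $r$ after $T$ edges. The reported ranking is the normalized vector $r_T/\|r_T\|$.

Two degenerate cases deserve a comment. Neither needs separate treatment in the proof.

**Loops.** The pseudocode in [8] clears $s(u)$ last. This makes no difference if $u\ne v$, but for a loop it would erase the mass that has just arrived. We clear first, so that a walk continues after a loop, as the static walk does. With the other order, a single node with a loop would have $r_T/T=1-\alpha^2$, whereas $\pi=1$.

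**Dangling nodes.** Without dangling nodes, $\|\pi\|=1$. In general, put $\bar\pi=\pi/\|\pi\|$, and let $\bar P$ be $P$ with its zero rows replaced by $h$. Then $\bar\pi-\alpha\bar\pi\bar P$ is a multiple of $h$, and summing coordinates shows that it equals $(1-\alpha)h$. Thus $\bar\pi$ is the PageRank in which dangling nodes jump according to $h$. Uniform jumps would give the wrong limit: for the graph with the single edge $(a,b)$ we always have $r_T(b)/r_T(a)=\alpha$, while a uniform row at $b$ gives the ratio $\alpha/(1-\alpha/2)$.

## 3 Analysis of the Algorithm

### 3.1 Computing Temporal PageRank with Walkers

When the edge $e_t=(u,v)$ arrives, *walker $t$* is born at $u$. Then all walkers at $u$, including the new one, move to $v$. A walker that has made $k$ moves has *mass* $(1-\alpha)\alpha^k$. At birth, and again after each move, it *credits* an amount equal to its mass to the node where it stands.

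Let $c_t(j)\in\mathbb R^V$ be the vector of credits made by walker $t$ in its first $j$ time steps, $t,\dots,t+j-1$. As $j$ grows, this vector increases to the lifetime credit $c_t(\infty)$, whose norm is at most $\sum_k(1-\alpha)\alpha^k=1$.

**Proposition 1.** *For every sequence of edges,*

$$r_T=c_1(T)+c_2(T-1)+\dots+c_T(1). \tag{2}$$

*Proof.* We claim that $s(x)$ is always the total mass of the walkers at node $x$, and $r(x)$ is the total credit made to $x$. This holds at the start. Step 1 preserves it, since it records the mass and the credit of the newborn walker. Step 2 preserves it, since the walkers leaving $u$ have total mass $m$, and they reach $v$ with total mass $\alpha m$, which they credit to $v$. Grouping the credits by walker gives (2). ∎

### 3.2 Temporal vs. Static PageRank

We can now prove the theorem of Rozenshtein and Gionis.

**Proposition 2 (main theorem).** *Let the edges $e_1,e_2,\dots$ be drawn independently from $G_s$ with distribution $w$. Then the scores of Algorithm 1 satisfy*

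$$\lim_{T\to\infty}\frac{\mathbb E\,r_T}{T}=\pi,$$

*the static PageRank of $G_s$ personalized by the weighted out-degrees $h$.*

*Proof.* The vector $c_t(j)$ is a function of $e_t,\dots,e_{t+j-1}$, and it is the same function for every $t$. Hence $\mathbb E\,c_t(j)=\mathbb E\,c_1(j)$, and (2) gives

$$\frac{\mathbb E\,r_T}{T}=\frac1T\sum_{j=1}^{T}\mathbb E\,c_1(j). \tag{3}$$

Now follow walker 1. It is born at $u$ with probability $h(u)$, and its first move is from $u$ to $v$ with probability $w(u,v)=h(u)P(u,v)$. Suppose that, at some given time, it has just moved to a node $u$. The later edges are independent of everything so far. Summing over the number $g$ of steps it waits, we find that its next move exists and leads to $v$ with conditional probability

$$\sum_{g\ge0}(1-h(u))^g\,w(u,v)=P(u,v). \tag{4}$$

(Both sides are zero if $u$ is dangling.) By induction on $k$, the credit $(1-\alpha)\alpha^k$ is therefore made to $v$ with probability $(hP^k)(v)$. Comparing with (1), we obtain $\mathbb E\,c_1(\infty)=\pi$.

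By monotone convergence, $\mathbb E\,c_1(j)$ tends to $\pi$, and hence so do the averages in (3). ∎

If there are no dangling nodes, the normalized output has the same limit in expectation. Indeed, $\|r_T\|\le T$ by (2), so the probability vector $\mathbb E[r_T/\|r_T\|]$ dominates $\mathbb E\,r_T/T$, which tends to the probability vector $\pi$. Proposition 4 below covers the normalized output on all graphs.

## 4 Further Results

Throughout this section the edges are independent with distribution $w$.

**Convergence rate.** The error in (3) consists of the credits that walker 1 has yet to make. Let $h_{\min}$ be the smallest positive entry of $h$.

**Proposition 3.** *For every $T\ge1$, the scores of Algorithm 1 satisfy $\mathbb E\,r_T/T\le\pi$ and*

$$\Bigl\|\pi-\frac{\mathbb E\,r_T}{T}\Bigr\|\le\frac{\alpha^2}{(1-\alpha)\,h_{\min}\,T}.$$

*Proof.* By (3) and the identity $\mathbb E\,c_1(\infty)=\pi$,

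$$T\pi-\mathbb E\,r_T=\sum_{j=1}^T\mathbb E\,[c_1(\infty)-c_1(j)]\ge0.$$

For $k\ge1$, let $D_k$ be the time from the first move of walker 1 to its $k$-th move, with $D_k=0$ if there is no $k$-th move. The credit for that move appears in $c_1(\infty)-c_1(j)$ for exactly $D_k$ values of $j\ge1$, and the birth credit never appears. After an arrival at a non-dangling node $u$, the time to the next move is geometric with mean $1/h(u)$. Hence $\mathbb E\,D_k\le(k-1)/h_{\min}$, and

$$\|T\pi-\mathbb E\,r_T\|\le\sum_{k\ge1}(1-\alpha)\alpha^k\,\frac{k-1}{h_{\min}}=\frac{\alpha^2}{(1-\alpha)h_{\min}}.\qquad∎$$

**Convergence on a single stream.** Here, and only here, we use the ergodic theorem, in the following form [4, Chapter 6]. If $e_1,e_2,\dots$ are independent and identically distributed, and $f$ is bounded and measurable, then $\frac1T\sum_{t\le T}f(e_t,e_{t+1},\dots)\to\mathbb E f(e_1,e_2,\dots)$ almost surely.

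**Proposition 4.** *The scores of Algorithm 1 satisfy $r_T/T\to\pi$ almost surely. Moreover, $r_T/\|r_T\|\to\pi/\|\pi\|$ almost surely and in expectation.*

*Proof.* Fix $j\ge1$. For $T\ge j$, Eq. (2) gives

$$\sum_{t=1}^{T-j+1}c_t(j)\;\le\;r_T\;\le\;\sum_{t=1}^{T}c_t(\infty).$$

After division by $T$, the two bounds converge almost surely to $\mathbb E\,c_1(j)$ and $\pi$, by the ergodic theorem. Letting $j\to\infty$ proves the first claim. The second follows from $\|\pi\|\ge1-\alpha>0$ and bounded convergence. ∎

**Transition probability β.** The algorithm of [8] also allows $0<\beta<1$, a range outside the scope of their theorem. Step 2 then becomes the following.

> 2′. Let $m=s(u)$ and set $s(u)=\beta m$. Add $\alpha m$ to $r(v)$, and add $(1-\beta)\alpha m$ to $s(v)$.

**Proposition 5.** *For $0<\beta<1$, the scores computed with step 2′ satisfy*

$$\lim_{T\to\infty}\frac{\mathbb E\,r_T}{T}=\frac{\pi-\beta(1-\alpha)h}{1-\beta}.$$

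*Proof.* Let each walker toss an independent coin whenever an edge leaves its node, including at birth, and take the edge with probability $1-\beta$. Fix the stream and average over the coins. As in Proposition 1, $s(x)$ is the mean mass at $x$. The mean credit for moves along an arriving edge is $(1-\beta)\alpha m$, whereas step 2′ adds $\alpha m$ to the score. So if $q_T$ is the mean vector of all credits after $T$ edges, and $b_T$ is the vector of birth credits, then

$$r_T=b_T+\frac{q_T-b_T}{1-\beta}.$$

The coins multiply both $h(u)$ and $w(u,v)$ on the left of (4) by $1-\beta$, which leaves the sum equal to $P(u,v)$. A walker that is born at $u$ and moves at once also goes to $v$ with probability $P(u,v)$. The routes therefore have the same distribution as before, and the proof of Proposition 2 gives $\mathbb E\,q_T/T\to\pi$. Since $\mathbb E\,b_T=T(1-\alpha)h$, the formula follows. ∎

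This limit is proportional to $\pi$ only if $h$ is. Hence the main theorem does not extend unchanged to $0<\beta<1$.

## 5 Related Work

Temporal PageRank, Algorithm 1 and the main theorem are due to Rozenshtein and Gionis [8]. So is the reading of $s$ as the mass of walkers waiting for an edge, which Proposition 1 makes explicit. Our contribution is to carry that reading through the convergence proof, by grouping the credits by walker and reducing to one walker in Eq. (3). We know of no earlier proof of the theorem other than the original. Béres et al. [3] prove a related convergence result for temporal Katz centrality by counting the occurrences of a path in a sampled stream. Urooj and Gillani [10] survey temporal centrality measures.

Methodologically, our proof is closest to the "complete path" Monte Carlo method of Avrachenkov et al. [2], which estimates PageRank through Eq. (1) by recording all visits of many random walks. Section 3 shows that Algorithm 1 is an estimator of this kind, with geometric weights in place of random stopping, and with walks that are delayed and mutually dependent. The vectors $r$ and $s$ also resemble the history and the cash, or fluid, of OPIC [1] and D-Iteration [5]. Those methods push mass to all out-neighbors of a node and are analyzed through a conservation identity. The rescaling for dangling nodes in Section 2.2 is standard; see, for example, [5].

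Equation (4) is the familiar computation of the jump chain of a Markov chain. For walks on temporal networks, its continuous-time counterpart appears in Speidel et al. [9], among others. Kallaugher et al. [6] discuss the rule of taking the next available edge when each edge appears once, in random order. In that model the rule is biased. Independent sampling with replacement is what makes it exact here.

## 6 Concluding Remarks

We gave a short proof that temporal PageRank with $\beta=1$ converges in expectation to static PageRank when the edges are sampled independently from a fixed distribution. The scores are a sum over identically distributed walkers, and the expected lifetime contribution of one walker is the PageRank series, term by term. The same decomposition gives an $O(1/T)$ bound on the bias, convergence on almost every stream, and the exact limit of the rescaled expected scores for $0<\beta<1$.

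## References

1. Abiteboul, S., Preda, M., Cobena, G.: Adaptive on-line page importance computation. In: WWW, pp. 280–290 (2003)
2. Avrachenkov, K., Litvak, N., Nemirovsky, D., Osipova, N.: Monte Carlo methods in PageRank computation: when one iteration is sufficient. SIAM J. Numer. Anal. 45(2), 890–904 (2007)
3. Béres, F., Pálovics, R., Oláh, A., Benczúr, A.A.: Temporal walk based centrality metric for graph streams. Appl. Netw. Sci. 3, 32 (2018)
4. Durrett, R.: Probability: Theory and Examples, 5th edn. Cambridge University Press (2019)
5. Hong, D., Huynh, T.D., Mathieu, F.: D-Iteration: diffusion approach for solving PageRank. arXiv:1501.06350 (2015)
6. Kallaugher, J., Kapralov, M., Price, E.: Simulating random walks in random streams. In: SODA (2022). arXiv:2112.07532
7. Page, L., Brin, S., Motwani, R., Winograd, T.: The PageRank citation ranking: bringing order to the web. Technical Report 1999-66, Stanford InfoLab (1999)
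8. Rozenshtein, P., Gionis, A.: Temporal PageRank. In: ECML PKDD. LNCS, vol. 9852, pp. 674–689. Springer (2016)
9. Speidel, L., Lambiotte, R., Aihara, K., Masuda, N.: Steady state and mean recurrence time for random walks on stochastic temporal networks. Phys. Rev. E 91, 012806 (2015). arXiv:1407.4582
10. Urooj, A., Gillani, I.A.: Centrality measures in temporal networks: a critical and comparative survey. arXiv:2609.00011 (2026)
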